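\documentclass[aps,pra,reprint,amsmath,amssymb,nofootinbib]{revtex4-1}

\usepackage[T1]{fontenc}
\usepackage{amsthm}
\usepackage{thmtools}
\usepackage{thm-restate}
\usepackage{dsfont}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{crl}{Corollary}
\newtheorem{prop}{Proposition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathds{1}}
\newcommand{\mcl}{\mathcal{L}}
\newcommand{\mcp}{\mathcal{P}}
\newcommand{\mcn}{\mathcal{N}}
\newcommand{\mco}{\mathcal{O}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{A short proof of the optimal sample-complexity scaling of fermionic shadows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The number of shots needed by a classical shadow protocol is governed by the variance of its estimators. For fermionic (matchgate) shadows on $n$ modes, West, Chang, Coffman, Larocca and Cerezo recently showed that an observable $O$ of Majorana degree $2k$ is estimated with variance at most $\frac32\binom{2n}{2k}\binom{n}{k}^{-1}\|O\|_\infty^2$, and asked for a simpler proof. Here we give one, with the same constant and for all $n$ and $k$. We write the second moment as the average of a polynomial of degree $k$ in one variable, bound that polynomial crudely by the triangle inequality, and sharpen the bound by interpolating at $k+1$ points. The argument also shows that $3/2$ can be replaced by $1+\mco(n^{-k})$ for fixed $k$, and by $1$ when $k=n/2$.
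\end{abstract}

\maketitle

\section{Introduction}

As quantum processors grow, reading out a simulation can become as serious an obstacle as running it. Classical shadows~\cite{huang} ease this problem by recycling one set of randomised measurements to estimate many expectation values. For fermions the natural randomisation is over Gaussian unitaries, and the resulting protocol goes by the name of matchgate shadows~\cite{zhao,wan,ogorman}.

The cost of this protocol was first understood for a single Majorana monomial of degree $2k$, where the variance on $n$ modes is of order $n^k$~\cite{zhao,wan}. For a linear combination $O$ of such monomials there are exact expressions for the second moment~\cite{wan,ogorman}, but the generic operator-norm estimate gives only $\mco(n^{2k}\|O\|_\infty^2)$~\cite{westgroups}. West \textit{et al.}~\cite{west} closed this gap by proving a bound of order $n^k\|O\|_\infty^2$ which is sharp to within a factor of $3/2$. Their proof, the only one we know of, constructs a signed mixture of channels with a prescribed Krawtchouk transform. Building this mixture and controlling its weight takes Gaussian quadrature, the Hermite remainder formula, a bijection between weighted walks, and a calculation with Dicke states. They pose the search for a simpler argument as an open problem.

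In this work we prove their theorem without constructing any such mixture. We keep the outer frame of Ref.~\cite{west}: the second moment is a weighted sum of the homogeneous components of $O^2$, the weights are the moments of a positive random variable, and the values of that variable above $1$ are paid for by its $k$th moment. All of this is rederived below. What is new is the treatment of those large values, which is where the difficulty lay. We show that the triangle inequality already supplies all the information needed about the operators, because a short lemma on real polynomials turns it into exactly the required estimate.

\section{Preliminaries}\label{sec:prelim}

We follow the notation of Ref.~\cite{west}. Let $\gamma_1,\ldots,\gamma_{2n}$ be the Jordan--Wigner Majorana operators on $n$ qubits, so that $\{\gamma_\mu,\gamma_\nu\}=2\delta_{\mu\nu}\id$, $\gamma_1=X_1$ and $Z_j=-i\gamma_{2j-1}\gamma_{2j}$. Each $S=\{s_1<\cdots<s_j\}\subseteq[2n]$ labels a Hermitian monomial
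\begin{equation}
\Gamma_S=(-i)^{j(j-1)/2}\gamma_{s_1}\cdots\gamma_{s_j}\,.
\end{equation}
We write $\mcl_j$ for the real span of the monomials of degree $j$, $\mcp_j$ for the map extracting the degree-$j$ component of an operator, and $\Pi=\Gamma_{[2n]}$ for the parity. The product $\Gamma_S\Gamma_T$ is a multiple of $\Gamma_{S\triangle T}$, and two monomials of even degree anticommute precisely when $|S\cap T|$ is odd. Conjugation by the Hermitian unitary $V_\mu=i\Pi\gamma_\mu$ sends $\gamma_\mu$ to $-\gamma_\mu$ and leaves the other Majoranas unchanged.

A Gaussian unitary acts as $U^\dagger\gamma_\mu U=\sum_\nu Q_{\mu\nu}\gamma_\nu$ for an orthogonal matrix $Q$. In one shot of the protocol we draw $Q$ from the Haar measure,\footnote{It makes no difference whether one uses $\mathrm{O}(2n)$, as in Ref.~\cite{wan}, or $\mathrm{SO}(2n)$, as in Ref.~\cite{west}. Replacing $U$ by $\gamma_1U$ changes the sign of $\det Q$ and merely relabels the outcomes.} apply $U$ to the unknown state $\rho$, and measure in the computational basis. For $O\in\mcl_{2k}$, the outcome $z$ yields the unbiased estimate~\cite{zhao,wan}
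\begin{equation}
\hat o=\frac{\langle z|UOU^\dagger|z\rangle}{a_{n,k}}\,,\qquad a_{n,k}=\binom nk\Big/\binom{2n}{2k}\,,
\end{equation}
of $\Tr(\rho O)$. Its variance is at most its second moment,
\begin{equation}\label{eq:second}
\E[\hat o^2]=a_{n,k}^{-2}\,\E_U\sum_z\langle z|U\rho U^\dagger|z\rangle\langle z|UOU^\dagger|z\rangle^2\,.
\end{equation}
To evaluate this we use, as does Ref.~\cite{west}, the 3-design theorem of Wan \textit{et al.}~\cite[Theorem~1]{wan}: the average of the channel $U^{\dagger\otimes3}(\cdot)U^{\otimes3}$ is the same for a Haar random $Q\in\mathrm{O}(2n)$ as for a uniformly random signed permutation matrix $Q$.

Finally, let $m_j$ count the perfect matchings of $j$ points. Thus $m_j=(j-1)!!$ for even $j$, with $m_0=1$, and $m_j=0$ for odd $j$. These numbers are also the moments of a standard Gaussian variable, and
\begin{equation}\label{eq:a}
a_{n,k}=m_{2k}\,m_{2n-2k}/m_{2n}\,.
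\end{equation}

\section{Results}\label{sec:results}

Our goal is the following theorem, which is Theorem~1 of Ref.~\cite{west}. It is stated there for $k\leq n/2$; the other degrees follow by symmetry.

\begin{theorem}\label{thm:main}
Let $n\geq1$, $0\leq k\leq n$ and $O\in\mcl_{2k}$. For every state $\rho$, the matchgate shadow estimator obeys
\begin{equation}\label{eq:main}
\Var[\hat o]\leq\E[\hat o^2]\leq\frac{3}{2a_{n,k}}\|O\|_\infty^2\,.
\end{equation}
For $k\geq1$, the variance bound fails if $3/2$ is replaced by a number smaller than $1$.
\end{theorem}

The proof needs one fact about polynomials, which we establish in Appendix~\ref{app:lemma}.

\begin{restatable}{lemma}{polylemma}\label{lem:poly}
Let $k,d\geq0$ be integers, and let $R$ be a real polynomial of degree at most $k$ with $|R(x)|\leq x^{-d/2}$ for $0<x\leq1$. Then, for $0\leq x\leq1$,
\begin{equation*}
|R(x)|\leq C_{k,d}:=\prod_{j=1}^k\frac{2d+2j-1}{2j-1}=\frac{m_{2k+2d}}{m_{2k}\,m_{2d}}\,.
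\end{equation*}
\end{restatable}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $\|O\|_\infty=1$. We may also assume that $k\leq n/2$. Indeed, $a_{n,n-k}=a_{n,k}$ and every $U^\dagger|z\rangle$ has definite parity, so passing from $O$ to $\Pi O\in\mcl_{2n-2k}$ changes neither $\hat o^2$ nor the norm.

\medskip
\noindent\textit{Step 1: the second moment is the average of a polynomial.}
By the 3-design theorem we can take $Q$ in Eq.~\eqref{eq:second} to be a random signed permutation. The vectors $U^\dagger|z\rangle$ then form the joint eigenbasis of $\{\Gamma_e\}_{e\in M}$, for a uniformly random perfect matching $M$ of $[2n]$. If $S$ is a union of pairs of $M$, then $\Gamma_S$ is diagonal in this basis. If not, it anticommutes with some $\Gamma_e$ and its diagonal vanishes. Writing $O=\sum_{|S|=2k}c_S\Gamma_S$, we obtain
\begin{equation}
\E[\hat o^2]=a_{n,k}^{-2}\sum_{S,T}p_{S,T}\,c_Sc_T\Tr(\rho\,\Gamma_S\Gamma_T)\,,
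\end{equation}
where $p_{S,T}$ is the probability that both $S$ and $T$ are unions of pairs. This event says that $M$ matches each of the four cells of their Venn diagram internally, so with $\ell=|S\setminus T|$ we have (cf.\ Ref.~\cite[Theorem~3]{ogorman})
\begin{equation}
p_{S,T}=m_\ell^2\,m_{2k-\ell}\,m_{2n-2k-\ell}/m_{2n}\,.
\end{equation}
Terms with odd $\ell$ therefore drop out. They also cancel in $O^2$, since for them $\Gamma_S$ and $\Gamma_T$ anticommute. Terms with $\ell=2r$ have degree $4r$. Hence $O^2=\sum_{r=0}^k\mcp_{4r}(O^2)$ and, by Eq.~\eqref{eq:a},
\begin{align}
a_{n,k}\E[\hat o^2]&=\sum_{r=0}^kq_r\Tr[\rho\,\mcp_{4r}(O^2)]\,,\label{eq:mult}\\
q_r&:=\frac{m_{2r}^2\,m_{2k-2r}\,m_{2n-2k-2r}}{m_{2k}\,m_{2n-2k}}\,.\label{eq:q}
\end{align}
Now draw $g\in\mathbb R^4$ with density proportional to $g_3^{2k}g_4^{2n-2k}e^{-|g|^2/2}$, and put $\xi=(g_1g_2)^2/(g_3g_4)^2\geq0$. As the $m_j$ are Gaussian moments, Eq.~\eqref{eq:q} reads $q_r=\E[\xi^r]$ for $0\leq r\leq k$. In terms of $W=2O^2-\id$, which has $\|W\|_\infty\leq1$, and the real polynomial
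\begin{equation}
f(x)=\sum_{r=0}^kx^r\Tr[\rho\,\mcp_{4r}(W)]\,,
\end{equation}
Eq.~\eqref{eq:mult} becomes
\begin{equation}\label{eq:avg}
a_{n,k}\E[\hat o^2]=\tfrac12\big(1+\E[f(\xi)]\big)\,.
\end{equation}

\medskip
\noindent\textit{Step 2: a crude bound on $f$.}
For $t\geq0$, the map
\begin{equation}\label{eq:noise}
Y\longmapsto\frac{1+t}{2}\,Y+\frac{1-t}{2}\,V_\mu YV_\mu
\end{equation}
multiplies the monomials containing $\gamma_\mu$ by $t$ and fixes the others. By the triangle inequality, it enlarges the operator norm by a factor of at most $\max(1,t)$. The composition $\mcn_t$ of these $2n$ maps sends $\Gamma_S$ to $t^{|S|}\Gamma_S$, so $f(t^4)=\Tr[\rho\,\mcn_t(W)]$. It follows that
\begin{equation}\label{eq:crude}
|f(x)|\leq\max(1,x)^{n/2}\qquad(x\geq0)\,.
\end{equation}

\medskip
\noindent\textit{Step 3: using the degree of $f$.}
Put $d=n-2k$. By Eq.~\eqref{eq:crude}, the reversed polynomial $R(x)=x^kf(1/x)$ satisfies $|R(x)|\leq x^{-d/2}$ on $(0,1]$. Lemma~\ref{lem:poly} bounds it there by $C_{k,d}$, which by Eq.~\eqref{eq:q} is exactly $1/q_k$. Thus $|f(x)|\leq x^k/q_k$ for $x\geq1$, while $|f(x)|\leq1$ for $0\leq x\leq1$. Consequently
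\begin{equation}\label{eq:finish}
\E[f(\xi)]\leq1+\E[\xi^k]/q_k=2\,,
\end{equation}
and Eq.~\eqref{eq:avg} gives Eq.~\eqref{eq:main}.

For the last claim, take $O=\Gamma_S$ with $S\neq\emptyset$ and let $\rho$ be maximally mixed. Then $\E[\hat o]=0$ and $O^2=\id$, so Eq.~\eqref{eq:mult} gives $\Var[\hat o]=1/a_{n,k}$.
\end{proof}

The variable $\xi$ has the same law as the product of beta-prime variables in Ref.~\cite{west}. For $t\leq1$, the map $\mcn_t$ is a fermionic product channel, and its factorisation is found in Ref.~\cite{bravyi}. Viewing a noise operator as a polynomial in its parameter is a familiar device on the Boolean cube; see for instance Ref.~\cite{eskenazis}.

As in Ref.~\cite{west}, the theorem extends to observables with components of several degrees.

\begin{restatable}{crl}{mixed}\label{crl:mixed}
Let $O=\sum_{k=1}^KO_{2k}$ with $O_{2k}\in\mcl_{2k}$. Then
\begin{equation*}
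\Var[\hat o]\leq\frac32\bigg(\sum_{k=1}^K\frac{\|O_{2k}\|_\infty}{\sqrt{a_{n,k}}}\bigg)^2,
\end{equation*}
and for $K\leq n/2$ the right-hand side is at most $\frac{3K}{2a_{n,K}}\sum_k\|O_{2k}\|_\infty^2$.
\end{restatable}

The polynomial $f$ also gives quick access to better constants at the two ends of the range of degrees.

\begin{restatable}{prop}{refined}\label{prop:refined}
For $1\leq k\leq n/2$, the constant $3/2$ in Theorem~\ref{thm:main} can be replaced by $1+4^{k-1}/C_{k,n-2k}$, which is $1+\mco(n^{-k})$ for fixed $k$. For $k=n/2$ it can be replaced by $1$.
\end{restatable}

Both statements are proved in Appendix~\ref{app:rest}, and neither is used in the proof of Theorem~\ref{thm:main}. A constant tending to $1$ for fixed $k$ can also be extracted from the estimates in Appendix~B of Ref.~\cite{west}, although it is not stated there.

\section{Application to the Hubbard model}

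To gauge the size of this refinement, we revisit the example of Ref.~\cite{west}: the energy per mode $h$ of an open Hubbard chain with $50$ sites ($n=100$), hopping strength $1$ and on-site interaction $4$. As computed there, $h=h_2+h_4$ with $h_j\in\mcl_j$, $\|h_2\|_\infty\leq0.63$ and $\|h_4\|_\infty=1/2$, and the constant $3/2$ leads to $\Var[\hat h]\leq6542$.

Here $a_{100,1}^{-1}=199$ and $a_{100,2}^{-1}=39203/3$, while $C_{1,98}=197$ and $C_{2,96}=12545$. Adding the two standard deviations allowed by Proposition~\ref{prop:refined}, we get
\begin{equation*}
\sqrt{\Var[\hat h]}\leq0.63\sqrt{199\cdot\tfrac{198}{197}}+\tfrac12\sqrt{\tfrac{39203}{3}\cdot\tfrac{12549}{12545}}\,,
\end{equation*}
so that $\Var[\hat h]\leq4367$. The number of shots certified to suffice for a given precision falls by about a third.

\section{Discussion}

We have reduced the variance bound for matchgate shadows to a count of matchings, the triangle inequality, and one inequality for real polynomials. Fermions enter only through Eqs.~\eqref{eq:avg} and~\eqref{eq:crude}. The technical lemma of Ref.~\cite{west} is bypassed altogether: it gives a finer estimate than the theorem requires, whereas the required constant $1/q_k$ already follows from the degree of $f$ and its crude growth bound. It would be interesting to know which other shadow ensembles admit analogues of these two equations.

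The authors of Ref.~\cite{west} expect that the best constant is $1$ for all $n$ and $k$. Proposition~\ref{prop:refined} confirms this at $k=n/2$, and asymptotically at fixed $k$, but we have not settled the general case. The constant in Lemma~\ref{lem:poly} is attained when $d=1$, so a complete answer cannot come from improving that constant alone.

\begin{thebibliography}{99}

\bibitem{huang} H.-Y. Huang, R. Kueng, and J. Preskill, ``Predicting many properties of a quantum system from very few measurements,'' Nat. Phys. \textbf{16}, 1050 (2020).

\bibitem{zhao} A. Zhao, N. C. Rubin, and A. Miyake, ``Fermionic partial tomography via classical shadows,'' Phys. Rev. Lett. \textbf{127}, 110504 (2021).

\bibitem{wan} K. Wan, W. J. Huggins, J. Lee, and R. Babbush, ``Matchgate shadows for fermionic quantum simulation,'' Commun. Math. Phys. \textbf{404}, 629 (2023).

\bibitem{ogorman} B. O'Gorman, ``Fermionic tomography and learning,'' arXiv:2207.14787 (2022).

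\bibitem{westgroups} M. West, F. Sauvage, A. Sen, R. Forestano, D. Wierichs, N. Killoran, D. Grinko, M. Cerezo, and M. Larocca, ``Classical shadows with arbitrary group representations,'' arXiv:2604.01429 (2026).

\bibitem{west} M. West, S. Y. Chang, L. Coffman, M. Larocca, and M. Cerezo, ``Practical fermionic shadows enabled by improved sample-complexity bounds,'' arXiv:2609.40173 (2026).

\bibitem{bravyi} S. Bravyi, ``Classical capacity of fermionic product channels,'' arXiv:quant-ph/0507282 (2005).

\bibitem{eskenazis} A. Eskenazis and P. Ivanisvili, ``Polynomial inequalities on the Hamming cube,'' Probab. Theory Relat. Fields \textbf{178}, 235 (2020).

\bibitem{schur} I. Schur, ``\"Uber das Maximum des absoluten Betrages eines Polynoms in einem gegebenen Intervall,'' Math. Z. \textbf{4}, 271 (1919).

\bibitem{szego} G. Szeg\H{o}, \textit{Orthogonal Polynomials}, 4th ed. (American Mathematical Society, Providence, 1975).

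\bibitem{christiansen} J. S. Christiansen and O. Rubin, ``Chebyshev polynomials related to Jacobi weights,'' arXiv:2409.02623 (2024).

\bibitem{rivlin} T. J. Rivlin, \textit{Chebyshev Polynomials}, 2nd ed. (Wiley, New York, 1990).

\end{thebibliography}

\onecolumngrid
\appendix

\section{Proof of the polynomial inequality}\label{app:lemma}

This appendix completes the proof of Theorem~\ref{thm:main} by establishing the following.

\polylemma*

The case $d=1$ is Schur's inequality~\cite{schur} applied to $R(y^2)$. The tools for general $d$ are classical as well: Chebyshev's comparison with an oscillating polynomial, and Sonin's monotone function~\cite[Sec.~7.31]{szego}. For related weighted extremal problems, see Ref.~\cite{christiansen}.

\begin{proof}
There is nothing to prove if $k=0$ or $d=0$, so let $k,d\geq1$. It is enough to bound $|R(0)|$. Indeed, for $b,x\in[0,1]$ we have $x\leq b+(1-b)x\leq1$, so the polynomial $x\mapsto R(b+(1-b)x)$ also satisfies the hypothesis, and its value at $0$ is $R(b)$.

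We compare $R$ with the Jacobi polynomial $G(x)=P_k^{(d-1/2,-1/2)}(1-2x)\big/\binom{k-1/2}{k}$, of degree $k$. We need only its zeros, its endpoint values and its differential equation~\cite[Theorem~3.3.1 and Eqs.~(4.1.1), (4.1.4), (4.24.2)]{szego}. Namely, $G$ has $k$ simple zeros in $(0,1)$, it takes the values
\begin{equation}
G(0)=\binom{k+d-1/2}{k}\Big/\binom{k-1/2}{k}=C_{k,d}\,,\qquad G(1)=(-1)^k\,,
\end{equation}
and $u(\theta)=(\sin\theta)^d\,G(\sin^2\theta)$ solves
\begin{equation}\label{eq:ode}
u''+\phi u=0\,,\qquad\phi(\theta)=(2k+d)^2-\frac{d(d-1)}{\sin^2\theta}\,.
\end{equation}
Note that $\phi$ is nondecreasing on $(0,\pi/2]$.

Let $0=z_0<z_1<\cdots<z_k$ be the zeros of $u$ in $[0,\pi/2]$. For $i<k$ let $\theta_i$ maximise $|u|$ on $[z_i,z_{i+1}]$, so that $u'(\theta_i)=0$, and put $\theta_k=\pi/2$. Then $u(\theta_i)$ has sign $(-1)^i$, and we claim that $|u(\theta_i)|\geq1$. First, $\phi(\theta_0)>0$. Otherwise Eq.~\eqref{eq:ode} would make $u$ convex on $[0,\theta_0]$, and $u'(\theta_0)=0$ would force $u(\theta_0)\leq u(0)=0$. We may therefore define $F=u^2+(u')^2/\phi$ on $[\theta_0,\pi/2]$, and Eq.~\eqref{eq:ode} gives $F'=-\phi'\,(u'/\phi)^2\leq0$. Hence, for $i<k$,
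\begin{equation}
u(\theta_i)^2=F(\theta_i)\geq F(\pi/2)\geq u(\theta_k)^2=1\,,
\end{equation}
which proves the claim.

At the points $x_i=\sin^2\theta_i$, which satisfy $0<x_0<\cdots<x_k=1$, we now have $|R(x_i)|\leq x_i^{-d/2}\leq(-1)^iG(x_i)$. The Lagrange coefficient $\lambda_i=\prod_{j\neq i}x_j/(x_j-x_i)$ for evaluation at $0$ also has sign $(-1)^i$. Interpolating both $R$ and $G$ at these points yields
\begin{equation*}
|R(0)|=\bigg|\sum_{i=0}^k\lambda_iR(x_i)\bigg|\leq\sum_{i=0}^k\lambda_iG(x_i)=G(0)=C_{k,d}\,.\qedhere
\end{equation*}
\end{proof}

When $d=1$ we have $u(\theta)=\sin((2k+1)\theta)$, so $G$ itself satisfies the hypothesis and the constant is attained.

\section{Proofs of the further results}\label{app:rest}

Here we prove the two supplementary statements of Section~\ref{sec:results}.

\mixed*

\begin{proof}
We follow Ref.~\cite{west}. The estimator is $\hat o=\sum_k\hat o_{2k}$, and the standard deviation of a sum is at most the sum of the standard deviations. Theorem~\ref{thm:main} then gives the first bound. The second follows from the Cauchy--Schwarz inequality, because $a_{n,k+1}/a_{n,k}=(2k+1)/(2n-2k-1)\leq1$ whenever $k+1\leq n/2$.
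\end{proof}

\refined*

\begin{proof}
We keep the notation and normalisation of the proof of Theorem~\ref{thm:main}. Chebyshev's extremal theorem~\cite{rivlin} states that a real polynomial of degree at most $k$ which is bounded in modulus by $1$ on $[-1,1]$ is bounded in modulus by the Chebyshev polynomial $T_k$ on $[1,\infty)$. Since $|f|\leq1$ on $[0,1]$, for $x\geq1$ we get
\begin{equation}
|f(x)|\leq T_k(2x-1)\leq2^{2k-1}x^k\,.
\end{equation}
The second inequality holds because $T_k(2x-1)$ has leading coefficient $2^{2k-1}$ and all its zeros in $(0,1)$. In place of Eq.~\eqref{eq:finish} we thus have $\E[f(\xi)]\leq1+2^{2k-1}q_k$. Together with Eq.~\eqref{eq:avg} and $q_k=1/C_{k,n-2k}$, this proves the first claim.

Now let $n=2k$ and set $D=1-f$, so that $D(t^4)=\Tr[\rho\,\mcn_t(\id-W)]$. Multiplying out the maps in Eq.~\eqref{eq:noise} gives
\begin{equation}
D(t^4)=\sum_{A\subseteq[2n]}y_A\,(1+t)^{2n-|A|}(1-t)^{|A|}\,,\qquad y_A=4^{-n}\Tr[\rho\,V_A(\id-W)V_A^\dagger]\geq0\,,
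\end{equation}
where $V_A=\prod_{\mu\in A}V_\mu$. As $4k=2n$, the expression for $t^{4k}D(t^{-4})$ is the same sum with the extra sign $(-1)^{|A|}$. Adding the two leaves only the terms with $|A|$ even, which are nonnegative. Hence $D(x)+x^kD(1/x)\geq0$ for all $x>0$. Moreover, Eq.~\eqref{eq:q} gives $q_r=q_{k-r}$ when $n=2k$, so $D(\xi)$ and $\xi^kD(1/\xi)$ have the same mean. Therefore $\E[D(\xi)]\geq0$, that is, $\E[f(\xi)]\leq1$, and Eq.~\eqref{eq:avg} gives $a_{n,k}\E[\hat o^2]\leq1$.
\end{proof}

\end{document}
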